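\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\A}{\mathcal A}
\newcommand{\av}{\operatorname{av}_k}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title[A random source from low-frequency variance data]{Recovering the time profile of a random source, up to scale, from masked low-frequency variance data with an unknown transfer function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of the time profile of a separated Gaussian source in a multi-term time-fractional diffusion-wave equation. The source is modulated by known masks, and only the variances of the $K$ lowest Fourier modes of the observation are recorded. For real step functions on $N\ge K$ equal cells, we prove that $C(N/K+\log N)$ random masks with values $0,\pm1$ determine all profiles simultaneously, up to a constant factor and with high probability. No choice of such masks can improve this order. The reconstruction is a convex variant of PhaseLift that does not use the fractional orders, the Hurst index, or the medium. Its Lipschitz constant with respect to the normalized data is independent of $N$ and $K$. Each mask can be replaced by three on-off masks, whereas independent fair on-off masks necessarily lose stability as $K/N\to0$. For $K\le N/2$, we also bound the error for square-integrable profiles and finitely many sample paths. The main tool is a law of large numbers for masked Fourier sums that is uniform in the signal, obtained from an entropy and coupling argument.
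\end{abstract}

\maketitle

\section{Introduction}

Equations with several fractional time derivatives describe transport and wave motion in media with more than one memory scale \cite{MK}. In applications, the orders of the derivatives and the statistics of the forcing are rarely known accurately. The medium also damps rapid oscillations, so that only a band of low frequencies can be measured reliably. A method for identifying a source has to cope with both difficulties.

Our model problem is the equation introduced by Feng, Yao, Li, and Wang \cite{FYLW}, with a masked source:
\begin{equation}\label{eq:main}
\left\{
\begin{aligned}
&\sum_{j=1}^{M}\partial_t^{\alpha_j}u-\partial_{xx}u=m(t)f(t)\dot B^H(x), && (x,t)\in(0,1)\times\mathbb R_+,\\
&\partial_xu(0,t)=0,\quad u(1,t)=0, && t\in\mathbb R_+.
\end{aligned}
\right.
\end{equation}
The initial data are zero, the Caputo orders satisfy $0<\alpha_1<\dots<\alpha_M\le2$ and $\alpha_1<2$, and $B^H$ is a fractional Brownian motion with Hurst index $H\in(0,1)$. The real function $f$ vanishes outside $(0,T)$. The mask $m$ is chosen by the experimenter and is constant on each of $N$ equal cells of $(0,T)$. The inverse problem is to find $f$ from the variances of $\hat u(0,\omega_k)$, recorded for $L$ masks at the frequencies $\omega_k=2\pi k/T$, $0\le k<K$.

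For deterministic fractional equations, recent uniqueness theorems determine a temporal source factor together with other unknowns \cite{AY,CJKL}. Sources driven by temporal noise are treated in \cite{NHZ,FLW,LLZ}. Gong, Li, Wang, and Xu \cite{GLWX} observed that spatial white noise leads to a phase retrieval problem, which they solved numerically by PhaseLift with masks. For \eqref{eq:main}, it is shown in \cite{FYLW} that the variance equals $R(\omega)|\widehat{mf}(\omega)|^2$. The transfer function $R$ is positive, depends on $H$ and the $\alpha_j$, and tends to zero at infinity if $H\ge\frac12$ or $\alpha_M<2$. The algorithm of \cite{FYLW} therefore discards the high frequencies, divides by $R$, and applies PhaseLift with random on-off masks. The cut-off, the number of masks, and the number of sample paths are selected by experiment. It remained to be understood whether the truncated data determine $f$ stably, how many masks are required, and whether $R$ has to be known.

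PhaseLift \cite{CSV} recovers all signals of length $N$ from $O(N)$ independent Gaussian or suitable subgaussian measurements \cite{CL,KS}. For masked Fourier data, a signal fixed in advance is recovered from $O(\log^4N)$ masks \cite{CLS}, and in fact from $O(\log^2N)$ masks \cite{GKK}. The optimal sampling rate was obtained recently in \cite{HL}, and noisy data are studied in \cite{HWZ}. These results on masks use all $N$ frequencies and a known transfer function. Low-frequency data have been treated for sparse signals \cite{SJH}. When the phases are available, random masks have been used for sampling at a low rate \cite{TLDRB} and for blind deconvolution \cite{BR}. The work closest to our setting is that of Mroueh \cite{Mr}, who cancels an unknown band-limited transfer function by comparing two patterns at the same frequency. The resulting spectral method approximates a given signal, with an accuracy that is limited by the number of masks even for exact data.

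In this paper we show that the number of masks is governed by the condition
\begin{equation}\label{eq:L}
L\ge C\Big(\frac NK+\log N\Big).
\end{equation}
Under \eqref{eq:L}, with high probability, one draw of masks with values $0,\pm1$ works for every real step function on the $N$ cells and every transfer function. A convex program that does not involve $R$ recovers the profile exactly, up to a constant factor (Theorem \ref{thm:main}). It is Lipschitz stable in the normalized data, with an absolute constant, and it tolerates arbitrary errors at a small fixed proportion of the frequencies. If $R$ is known, only the sign is lost. The same theorem holds for complex signals and complex masks.

Both terms in \eqref{eq:L} are necessary for every design of masks with entries of modulus $0$ or $1$ (Theorem \ref{thm:lower}). In particular, for $K\le N/\log N$ the total number of variances is $O(N)$, however low the cut-off is. On-off masks are treated in Theorem \ref{thm:onoff}. Taken in suitable triples, they attain \eqref{eq:L}. Taken independently, as in \cite{FYLW}, $O(\log N)$ of them suffice when $R$ is known and $K/N$ is bounded below, but their stability constant must degenerate as $K/N\to0$. Since the equation enters only through $R$, the results apply in any spatial dimension.

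The main difficulty is that the $LK$ measurements come from only $L$ independent masks, while the signal may depend on those masks. We prove that, for every signal and at most frequencies, the $L$ masked Fourier sums have nearly the distribution that a fresh mask would produce. For independent measurement vectors, uniform Wasserstein estimates of this kind were proved by Bartl and Mendelson \cite{BM}. Here we split the time interval into blocks of about $N/K$ cells and expose the masks block by block, in decreasing order of the energy of the signal. We then use the transportation method of Marton \cite{Ma} and the idea of measuring an adaptive choice by the information it reveals \cite{RZ}. Taking reciprocal gains as unknowns is a familiar device in self-calibration \cite{BN,LS}.

The paper is organized as follows. Section \ref{sec:2} fixes the notation and collects the probabilistic tools. Section \ref{sec:3} describes the data of the direct problem and proves the uniform law of large numbers. Section \ref{sec:4} establishes uniqueness, stability, and optimality for the inverse problem. Section \ref{sec:5} treats general profiles and finitely many sample paths, and Section \ref{sec:6} concludes the paper.

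\section{Preliminaries}\label{sec:2}

This section introduces the masks and the lifted measurements, and states the known inequalities that we use.

\subsection{Masks and lifted measurements}

Let $N\ge2$, $1\le K\le N$, $\Lambda=N/K$, and $\theta_k=2\pi k/N$. A frequency is an index $k\in\{0,\dots,K-1\}$, and $\av$ denotes the average over the frequencies. Signals belong to $\mathbb F^N$. A random mask $\eta=(\eta_n)_{n=0}^{N-1}$ has independent entries with one of the following laws.
\begin{itemize}
\item[(R)] $\mathbb F=\mathbb R$. An entry is $0$ with probability $\frac12$, and each of $\pm1$ with probability $\frac14$.
\item[(C)] $\mathbb F=\mathbb C$. An entry is $0$ with probability $\frac12$, and each of $\pm1,\pm\ii$ with probability $\frac18$.
\item[(B)] $\mathbb F=\mathbb R$. An entry is $0$ or $1$, each with probability $\frac12$.
\end{itemize}
In all three cases, the centered mask $\xi=\eta-\E\eta$ has symmetric entries of modulus at most $1$.

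For a matrix $V\in\mathbb C^{N\times r}$ with rows $V_n$, and a Hermitian matrix $Z\in\mathbb F^{N\times N}$, put
\[
S_k(\eta,V)=\sum_{n}\eta_nV_n\ee^{-\ii n\theta_k}\in\mathbb C^r,\qquad
q_k(\eta,Z)=\sum_{n,m}\eta_n\overline{\eta_m}Z_{nm}\ee^{-\ii(n-m)\theta_k}\in\mathbb R .
\]
Thus $q_k(\eta,vv^*)=|S_k(\eta,v)|^2$. Given masks $\eta^1,\dots,\eta^L$, which are independent unless stated otherwise, define
\[
\A(Z)=\big(q_k(\eta^l,Z)\big)_{l,k},\qquad \|e\|_1=\frac1{LK}\sum_{l=1}^L\sum_{k=0}^{K-1}|e_{lk}| .
\]
We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. For a function of one mask, $\E_L$ is its average over $\eta^1,\dots,\eta^L$, and $\E$ is its expectation over a fresh mask. Under these symbols we abbreviate $q_k(\eta,Z)$ to $q_k(Z)$. The letters $C$ and $c$ denote positive constants, which are absolute unless a dependence is indicated.

\subsection{Entropy and moment inequalities}

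Let $\KL$ denote relative entropy and $\mathsf W$ the quadratic Wasserstein distance.

\begin{lemma}[cf. \cite{Ma}]\label{lm:marton}
Let $\mathsf p$ be a product probability measure on $E^L$, with $E$ finite, and let $\mathsf q$ be any probability measure on $E^L$. There is a coupling $(Y,Y')$ of $\mathsf q$ and $\mathsf p$ such that
\[
\E\,\#\{l:Y_l\ne Y'_l\}\le\big(L\KL(\mathsf q\|\mathsf p)/2\big)^{1/2}.
\]
\end{lemma}

We also use the entropy inequality, a consequence of Jensen's inequality,
\begin{equation}\label{eq:DV}
\int g\dd\mathsf q\le\KL(\mathsf q\|\mathsf p)+\log\int\ee^g\dd\mathsf p,
\end{equation}
and the bound \cite[Theorem 6.15]{Vi}
\begin{equation}\label{eq:TV}
\mathsf W(\nu,\nu')^2\le2\int|z|^2\dd|\nu-\nu'|(z).
\end{equation}
The variable $q_k(\eta,Z)$ is a sum of functions of at most two entries of $\eta$, and each value of an entry has probability at least $\frac18$. Hypercontractivity \cite[Section 10.3]{OD} therefore gives an absolute constant $c_0\in(0,1]$ such that
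\begin{equation}\label{eq:hyp}
\E|q_k(Z)|\ge c_0\big(\E q_k(Z)^2\big)^{1/2}.
\end{equation}

\begin{lemma}\label{lm:subg}
Identify $\mathbb C^r$ with $\mathbb R^{2r}$. For every integer $k$ and every $s\in\mathbb R^{2r}$,
\[
\E\,\ee^{\langle s,S_k(\xi,V)\rangle}\le\ee^{|s|^2\|V\|_F^2/2}.
\]
If $\|V\|_F\le1$, then $\E\,\ee^{|S_k(\xi,V)|^2/4}\le\sqrt2$.
\end{lemma}

\begin{proof}
Multiply the entries of $\xi$ by independent random signs and condition on $\xi$. The sum becomes $S=\sum_n\pm c_n$ with $\sum_n|c_n|^2\le\|V\|_F^2$, so that $\E\,\ee^{\langle s,S\rangle}\le\exp(\frac12\sum_n\langle s,c_n\rangle^2)$. This proves the first bound. For the second, take $s=g/\sqrt2$ with $g$ a standard Gaussian vector, and average over $g$. By Jensen's inequality, $\E\,\ee^{|S|^2/4}\le\E\,\ee^{g_1^2/4}=\sqrt2$.
\end{proof}

\section{The direct problem}\label{sec:3}

We first express the variances through the operator $\A$. We then show that low-frequency data almost decouple over short time blocks, and use this to determine their distribution uniformly in the source.

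\subsection{The data in the frequency domain}

Let $\hat g(\omega)=\int g(t)\ee^{-\ii\omega t}\dd t$. As in \cite{FYLW}, we work with the mild solution of \eqref{eq:main} in the frequency domain, which is defined for $mf\in L^2(0,T)$. The observation $\hat u_{\rm obs}(\omega)=\hat u(0,\omega)$ has the form
\begin{equation}\label{eq:model}
\hat u_{\rm obs}(\omega)=\widehat{mf}(\omega)\,\Phi(\omega),\qquad 0<R(\omega):=\E|\Phi(\omega)|^2<\infty,
\end{equation}
where $\Phi(\omega)$ is a centered Gaussian variable in $\mathbb C=\mathbb R^2$ that does not depend on $m$ or $f$. Indeed, $-\Phi(\omega)$ is the integral of the Green function against $\mathrm dB^H$, and the bounds on $R$ are \cite[Lemmas 3.4 and 4.1]{FYLW}.

Property \eqref{eq:model} is all that we need, and it is not restricted to one dimension. Replace $-\partial_{xx}$ by a real self-adjoint operator $\mathcal L\ge\lambda_0>0$ on $L^2(D)$, with $D\subset\mathbb R^d$. Replace $\dot B^H$ by a centered Gaussian noise $\dot W$ with a bounded injective covariance operator $\mathcal C$, and observe $\int_Du\varphi\dd x$ for a real $\varphi\in L^2(D)\setminus\{0\}$. The number $\sum_j(\ii\omega)^{\alpha_j}$ is zero for $\omega=0$ and is not real otherwise. Hence $\varphi_\omega=(\sum_j(\ii\omega)^{\alpha_j}+\mathcal L)^{-1}\varphi$ is well defined, and \eqref{eq:model} holds with $\Phi(\omega)=\dot W(\varphi_\omega)$ and $R(\omega)=\|\mathcal C^{1/2}\varphi_\omega\|^2$.

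Put $h=T/N$ and let $\chi_n$ be the indicator of $[nh,(n+1)h)$. A vector $v\in\mathbb R^N$ and a real mask $\eta$ define the functions
\[
f_v=h^{-1/2}\sum_nv_n\chi_n,\qquad m=\sum_n\eta_n\chi_n .
\]
The norm of $L^2(0,T)$ is written $\|\cdot\|$, so that $\|f_v\|=|v|$. Let $f_N$ be the orthogonal projection of $f$ onto these step functions, and let $\gamma_k=\int_0^1\ee^{-\ii\theta_kt}\dd t$. Then $\gamma_k\ne0$ for $0\le k<N$, and $|\gamma_k|\ge2/\pi$ for $0\le k\le N/2$.

\begin{lemma}\label{lm:disc}
For a real mask with $|\eta_n|\le1$, every $v\in\mathbb R^N$, and every $f\in L^2(0,T)$,
\[
\widehat{mf_v}(\omega_k)=h^{1/2}\gamma_kS_k(\eta,v),\qquad
\av\big|\widehat{mf}(\omega_k)-\widehat{mf_N}(\omega_k)\big|^2\le\frac{4h}{\Lambda}\|f-f_N\|^2 .
\]
\end{lemma}

\begin{proof}
The identity follows from $\omega_kh=\theta_k$. The function $\Psi(t)=\int_0^tm(f-f_N)$ vanishes at all nodes $nh$, so Wirtinger's inequality gives $\|\Psi\|\le(h/\pi)\|f-f_N\|$. The difference to be estimated is $\ii\omega_k\hat\Psi(\omega_k)$. It remains to use $\omega_k\le2\pi K/T$ and Bessel's inequality $\sum_k|\hat\Psi(\omega_k)|^2\le T\|\Psi\|^2$.
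\end{proof}

For $f=f_v$, the variance recorded with the mask $\eta^l$ at $\omega_k$ is therefore
\begin{equation}\label{eq:gain}
G_k\,q_k(\eta^l,vv^*),\qquad G_k=h|\gamma_k|^2R(\omega_k)>0 .
\end{equation}
We call the numbers $G_k$ the gains.

\subsection{Localization in time}

For a set $I$ of indices, let $V_I$ be obtained from $V$ by setting the rows outside $I$ to zero.

\begin{lemma}\label{lm:blocks}
There are a partition of $\{0,\dots,N-1\}$ into intervals of length at most $2\Lambda$, called blocks, and a probability vector $(\mu_k)_{k=0}^{N-1}$ such that, for all $\eta\in\mathbb C^N$ and all $V$,
\[
\av|S_k(\eta,V)|^2\le36\sum_{I\ {\rm block}}F(\eta,V_I),\qquad F(\eta,V):=\sum_{k=0}^{N-1}\mu_k|S_k(\eta,V)|^2 .
\]
\end{lemma}

\begin{proof}
Let $b=\lceil\Lambda/3\rceil$, and choose blocks with lengths between $b$ and $2b-1\le2\Lambda$. Put
\[
\mu_k=\frac1{Nb}\Big|\sum_{n=0}^{b-1}\ee^{\ii n\theta_k}\Big|^2 .
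\]
These numbers add up to $1$. For $k<K$ we have $(b-1)\theta_k\le2\pi/3$, so the sum has modulus at least $b/2$ and $\mu_k\ge1/(12K)$. Thus $\av|S_k(\eta,V)|^2\le12F(\eta,V)$.

Moreover, $\sum_{k<N}\mu_k\ee^{-\ii(n-m)\theta_k}=0$ when the cyclic distance between $n$ and $m$ is at least $b$. In $\ell^2(\mu)$, the contribution of a block is therefore orthogonal to those of all other blocks except its two neighbors. Hence $F(\eta,V)\le3\sum_IF(\eta,V_I)$.
\end{proof}

By Lemma \ref{lm:subg} and Jensen's inequality,
\begin{equation}\label{eq:F}
\E\,\ee^{F(\xi,V)/4}\le\sqrt2\qquad\text{if }\|V\|_F\le1 .
\end{equation}

\begin{lemma}\label{lm:upper}
If $L\ge7\Lambda+\log N$, then with probability at least $1-\ee^{-L}$,
\[
\av\E_L|S_k(\xi,V)|^2\le C_1^2\|V\|_F^2\qquad\text{for all }V,
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
It suffices to treat one column. For a unit vector $v$, \eqref{eq:F} shows that $\E_LF(\xi,v)>12$ with probability at most $(\sqrt2\,\ee^{-3})^L\le\ee^{-2L}$. For each block $I$, take a $\frac12$-net of the unit sphere of $\mathbb C^I$ with at most $5^{4\Lambda}$ points. There are at most $N5^{4\Lambda}\le\ee^L$ points in total. Since $(\E_LF(\xi,\cdot))^{1/2}$ is a seminorm, a union bound gives, with the stated probability, $\E_LF(\xi,v)\le48|v|^2$ for every $v$ supported in a block. Lemma \ref{lm:blocks} completes the proof.
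\end{proof}

\subsection{The distribution of the masked modes}

Let $\nu_k(V)$ be the law of $S_k(\eta,V)$ for a fresh mask, and let $\nu_k^L(V)$ be the empirical law of the $L$ points $S_k(\eta^l,V)$. Define
\[
\mathcal W(V)=\big(\av\mathsf W(\nu_k^L(V),\nu_k(V))^2\big)^{1/2}.
\]

\begin{theorem}\label{thm:lln}
For every $r\ge1$ and $\varepsilon\in(0,1)$, there are $C,c>0$, depending only on $r$ and $\varepsilon$, with the following property. In each of the cases {\rm(R)}, {\rm(C)}, {\rm(B)}, if \eqref{eq:L} holds, then with probability at least $1-2\ee^{-cL}$,
\[
\mathcal W(V)\le\varepsilon\|V\|_F\qquad\text{for all }V\in\mathbb C^{N\times r}.
\]
\end{theorem}

\begin{proof}
Centering the masks translates both laws by the same vector. We may therefore work with the $L\times N$ array $\Xi$ whose rows are $\xi^1,\dots,\xi^L$. By homogeneity, it suffices to consider $\|V\|_F\le1$. Let $J$ be the number of blocks.

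\smallskip
\emph{Step 1: discretization.}
On the event of Lemma \ref{lm:upper}, the function $\mathcal W$ is Lipschitz with constant $C_1+1$. Put $\delta=\varepsilon/(4C_1+4)$. For each block $I$, fix a $\delta$-net of the unit sphere of $\mathbb C^{I\times r}$ with at most $(3/\delta)^{4r\Lambda}$ points. A \emph{letter} is a triple $(I,a,w)$, where $I$ is a block, $w$ belongs to its net, and $a\in[0,1]$ is a multiple of $\delta/\sqrt N$. The set $\mathscr D$ of letters satisfies
\[
\log\#\mathscr D\le C_{r,\varepsilon}(\Lambda+\log N).
\]
A \emph{word} is a list of letters $d_j=(I_j,a_j,w_j)$, $1\le j\le J$, in which every block occurs once and
\[
a_1\ge a_2\ge\dots\ge a_J,\qquad\sum_ja_j^2\le1 .
\]
It represents the matrix $\sum_ja_jw_j$. By rounding the norm of each $V_I$ down and approximating its direction, we see that every $V$ in the unit ball is within $2\delta$ of such a matrix.

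Let $\mathcal B$ be the event that some word represents a matrix with $\mathcal W>\varepsilon/2$. It suffices to show that $\mathbb P(\mathcal B)<\ee^{-\tau L}$ for some $\tau\in(0,1)$ depending only on $\varepsilon$. This number is chosen at the end, and $C$ is then taken so large that $\log\#\mathscr D\le\tau L$.

Suppose that $\mathbb P(\mathcal B)\ge\ee^{-\tau L}$. For each array in $\mathcal B$, select one offending word $(d_j)$, and let $V$ be its matrix. For the rest of the proof, $\Xi$ has the law $\mathbb Q=\mathbb P(\cdot\mid\mathcal B)$. Then
\begin{equation}\label{eq:bad}
\E_{\mathbb Q}\mathcal W(V)^2>\varepsilon^2/4 .
\end{equation}

\emph{Step 2: a weighted entropy bound.}
Let $\Xi_j$ consist of the columns of $\Xi$ in $I_j$, and put
\[
\mathscr F_j=\sigma(d_1,\Xi_1,\dots,d_j,\Xi_j),\qquad\mathscr G_j=\mathscr F_{j-1}\vee\sigma(d_j).
\]
Under $\mathbb Q$, let $\pi_j$ be the conditional law of $d_j$ given $\mathscr F_{j-1}$, and let $\mathsf q_j$ be the conditional law of $\Xi_j$ given $\mathscr G_j$. Let $\mathsf p_j$ be the original product law of the entries in the columns $I_j$, and put $\mathsf h_j=\KL(\mathsf q_j\|\mathsf p_j)$. We claim that
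\begin{equation}\label{eq:entropy}
\E_{\mathbb Q}\sum_ja_j^2\mathsf h_j\le3\tau L .
\end{equation}

A given history $(d_i,\Xi_i)_{i\le j}$ prescribes the entries of the array in $j$ given disjoint blocks. Its $\mathbb P$-probability is thus at most $\prod_{i\le j}\mathsf p_i(\Xi_i)$, while its $\mathbb Q$-probability equals $\prod_{i\le j}\pi_i(d_i)\mathsf q_i(\Xi_i)$. Since $\mathbb Q\le\ee^{\tau L}\mathbb P$, we have almost surely, for every $j$,
\[
\sum_{i\le j}\Big(\log\frac{\mathsf q_i(\Xi_i)}{\mathsf p_i(\Xi_i)}-\log\frac1{\pi_i(d_i)}\Big)\le\tau L .
\]
Set $a_0=1$ and $a_{J+1}=0$. Multiply by $a_j^2-a_{j+1}^2\ge0$, sum over $j$, and use $a_j\le a_{j-1}$. This gives
\[
\sum_ja_j^2\log\frac{\mathsf q_j(\Xi_j)}{\mathsf p_j(\Xi_j)}\le\tau L+\sum_ja_{j-1}^2\log\frac1{\pi_j(d_j)} .
\]
Since $a_j$ is $\mathscr G_j$-measurable, the expectation of the left side is the quantity in \eqref{eq:entropy}. On the right, $a_{j-1}$ is $\mathscr F_{j-1}$-measurable, and the entropy of $\pi_j$ is at most $\log\#\mathscr D\le\tau L$. As $\sum_ja_{j-1}^2\le2$, the claim follows.

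\smallskip
\emph{Step 3: coupling with fresh masks.}
For each atom of $\mathscr G_j$, choose a coupling of $\mathsf q_j$ and $\mathsf p_j$ as in Lemma \ref{lm:marton}, the $L$ coordinates being the rows. Given $\Xi$, draw $\Xi'_1,\dots,\Xi'_J$ independently. Here $\Xi'_j$ is drawn from the law of the second component of this coupling, conditioned on the first being $\Xi_j$. We keep the notation $\mathbb Q$ on the enlarged space. Put
\[
\mathscr H_j=\mathscr G_j\vee\sigma(\Xi'_1,\dots,\Xi'_{j-1}).
\]
The kernel used to draw $\Xi'_i$ is $\mathscr F_i$-measurable. Hence $(\Xi'_i)_{i<j}$ is conditionally independent of $\Xi$ given $\mathscr G_j$. It follows that the conditional law of $(\Xi_j,\Xi'_j)$ given $\mathscr H_j$ is the chosen coupling. In particular, $\Xi'_j$ has the law $\mathsf p_j$ given $\mathscr H_j$. Place each $\Xi'_j$ in the columns $I_j$, and call the rows of the resulting array $\tilde\xi^l$.

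Let $A=\tau^{-1/4}$, $F_{lj}=F(\xi^l,w_j)$, and $\tilde F_{lj}=F(\tilde\xi^l,w_j)$. Then
\[
F(\xi^l-\tilde\xi^l,w_j)\le4A\,\mathbf 1\{\xi^l\ne\tilde\xi^l\text{ on }I_j\}+2(F_{lj}-A)_++2(\tilde F_{lj}-A)_+ .
\]
By \eqref{eq:DV} and \eqref{eq:F},
\[
\frac14\,\E_{\mathbb Q}\Big[\sum_l(F_{lj}-A)_+\,\Big|\,\mathscr H_j\Big]\le\mathsf h_j+\sqrt2\,L\ee^{-A/4}.
\]
The same bound holds for $\tilde F_{lj}$, without the term $\mathsf h_j$. Together with Lemma \ref{lm:marton}, this yields
\[
\E_{\mathbb Q}\Big[\frac1L\sum_lF(\xi^l-\tilde\xi^l,w_j)\,\Big|\,\mathscr H_j\Big]\le C\Big(A\sqrt{\mathsf h_j/L}+\mathsf h_j/L+\ee^{-A/4}\Big).
\]
Let $\tilde\nu_k$ be the empirical law of the points $S_k(\tilde\xi^l,V)$. Multiply the last inequality by $a_j^2$ and sum over $j$. Lemma \ref{lm:blocks}, the Cauchy--Schwarz inequality, and \eqref{eq:entropy} give
\begin{equation}\label{eq:couple}
\E_{\mathbb Q}\av\mathsf W(\nu_k^L(V),\tilde\nu_k)^2\le C\big(A\sqrt\tau+\tau+\ee^{-A/4}\big)\le C\tau^{1/4}.
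\end{equation}

\emph{Step 4: the law of the coupled sums.}
The matrix $V$ is not independent of the new masks, but its letters are predictable, and this is enough. Fix $k$, and put $Y_{lj}=a_jS_k(\tilde\xi^l,w_j)\in\mathbb R^{2r}$ and $T_{lj}=\sum_{i\le j}Y_{li}$. Given $\mathscr H_j$, the vectors $Y_{1j},\dots,Y_{Lj}$ are independent and have a common characteristic function $\phi_j$. The characteristic function of $\nu_k(V)$ is $\prod_j\phi_j$. For $s\in\mathbb R^{2r}$, define
\[
\Delta_j=\frac1L\sum_l\ee^{\ii\langle s,T_{lj}\rangle}-\prod_{i\le j}\phi_i(s).
\]
Then $\Delta_0=0$ and
\[
\Delta_j=\phi_j(s)\Delta_{j-1}+\frac1L\sum_l\ee^{\ii\langle s,T_{l,j-1}\rangle}\big(\ee^{\ii\langle s,Y_{lj}\rangle}-\phi_j(s)\big).
\]
The first term is $\mathscr H_j$-measurable. Given $\mathscr H_j$, the second has mean zero and variance at most $|s|^2a_j^2/L$. Since $|\phi_j|\le1$, we obtain
\begin{equation}\label{eq:char}
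\E_{\mathbb Q}|\Delta_J|^2\le|s|^2/L .
\end{equation}
By Lemma \ref{lm:subg}, $\exp(\langle s,T_{lj}\rangle-\frac12|s|^2\sum_{i\le j}a_i^2)$ is a supermartingale. Hence $\E_{\mathbb Q}\ee^{\langle s,T_{lJ}\rangle}\le\ee^{|s|^2/2}$, and the expected fourth moment of $\tilde\nu_k$ is at most $C_r$. The same lemma bounds the fourth moment of $\nu_k(V)$.

Let $\varrho$ be the convolution of $\tilde\nu_k-\nu_k(V)$ with the centered Gaussian density of covariance $\sigma^2\,\mathrm{Id}$, where $0<\sigma\le1$. Plancherel's theorem and \eqref{eq:char} give $\E_{\mathbb Q}\|\varrho\|_{L^2}^2\le C_{r,\sigma}/L$. The convolution moves each law by at most $\sigma\sqrt{2r}$ in the distance $\mathsf W$. Apply \eqref{eq:TV} to the smoothed laws and split the integral at $|z|=1/\sigma$. This gives
\[
\mathsf W(\tilde\nu_k,\nu_k(V))^2\le C_r\sigma^2+C_{r,\sigma}\|\varrho\|_{L^2}+C\sigma^2\int|z|^4|\varrho(z)|\dd z,
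\]
and therefore
\begin{equation}\label{eq:fresh}
\E_{\mathbb Q}\mathsf W(\tilde\nu_k,\nu_k(V))^2\le C_r\sigma^2+C_{r,\sigma}L^{-1/2}.
\end{equation}

Combining \eqref{eq:couple} and \eqref{eq:fresh}, we find
\[
\E_{\mathbb Q}\mathcal W(V)^2\le C\tau^{1/4}+C_r\sigma^2+C_{r,\sigma}L^{-1/2}.
\]
Choose $\tau$ and $\sigma$ small, and then the constant in \eqref{eq:L} large. The right side is then less than $\varepsilon^2/4$, which contradicts \eqref{eq:bad}.
\end{proof}

\section{The inverse problem}\label{sec:4}

We consider two convex programs over positive semidefinite matrices in $\mathbb F^{N\times N}$. If the gains are known and have been divided out of the data $y=(y_{lk})$, we use PhaseLift in the form of \cite{CL}:
\begin{equation}\label{eq:PL}
\min_{X\succeq0}\ \|\A(X)-y\|_1 .
\end{equation}
If the gains are unknown, we use the raw data and solve
\begin{equation}\label{eq:SC}
\min_{X\succeq0,\ \tr X=1,\ g\in\mathbb R^K}\ \sum_{l,k}\big|q_k(\eta^l,X)-g_ky_{lk}\big| .
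\end{equation}
Both are semidefinite programs.

\subsection{Lower bounds at a single frequency}

Let $\sigma_k(Z)$ be the standard deviation of $q_k(\eta,Z)$ for a fresh mask.

\begin{lemma}\label{lm:pop}
Let $Z\in\mathbb F^{N\times N}$ be Hermitian.
\begin{itemize}
\item[(i)] In the cases {\rm(R)} and {\rm(C)}, we have $\E q_k(Z)=\frac12\tr Z$ and $\sigma_k(Z)\le\|Z\|_F$ for all $k$. At least $K/8$ frequencies satisfy $\sigma_k(Z)\ge\|Z\|_F/6$.
\item[(ii)] In the case {\rm(B)}, we have $\av\sigma_k(Z)^2\le\Lambda\|Z\|_F^2$. If $Z$ has at most one negative eigenvalue, then at least $K/8$ frequencies satisfy $(\E q_k(Z)^2)^{1/2}\ge c\Lambda^{-3/2}\|Z\|_*$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0<\vartheta\le\pi$,
\[
\sum_{k<K}\cos k\vartheta=\frac12+\frac{\sin((K-\frac12)\vartheta)}{2\sin(\vartheta/2)}\ge-\frac K2 .
\]
Indeed, the quotient is nonnegative if $(K-\frac12)\vartheta\le\pi$, and otherwise its modulus is at most $\pi/(2\vartheta)\le K/2$. It follows that $\av\cos^2(j\theta_k)\ge\frac14$ for every integer $j$. For real $Z$, put
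\[
t_k(Z)=\sum_{n,m}Z_{nm}^2\cos^2((n-m)\theta_k).
\]
Then $t_k(Z)\le\|Z\|_F^2$ and $\av t_k(Z)\ge\frac14\|Z\|_F^2$. Hence
\begin{equation}\label{eq:cos}
t_k(Z)\ge\tfrac18\|Z\|_F^2\quad\text{for at least $K/8$ frequencies.}
\end{equation}

(i) The formula for the mean is immediate. In the case (C), the variables $|\eta_n|^2-\frac12$ and $\eta_n\overline{\eta_m}$, $n\ne m$, are orthogonal, and $\sigma_k(Z)^2=\frac14\|Z\|_F^2$. In the case (R),
\[
\sigma_k(Z)^2=\frac14\sum_nZ_{nn}^2+\frac12\sum_{n\ne m}Z_{nm}^2\cos^2((n-m)\theta_k).
\]
This lies between $\frac14t_k(Z)$ and $\frac12\|Z\|_F^2$, so \eqref{eq:cos} proves the claim.

(ii) Write $\eta_n=(1+s_n)/2$ with independent signs $s_n$. Let $\mathbf 1$ be the mask of ones, and let $Z^\circ$ be the off-diagonal part of $Z$. We have the orthogonal decomposition
\begin{equation}\label{eq:dec}
4q_k(\eta,Z)=\big(\tr Z+q_k(\mathbf 1,Z)\big)+2\sum_n\ell_{kn}s_n+2\sum_{n<m}Z_{nm}\cos((n-m)\theta_k)s_ns_m,
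\end{equation}
where $\ell_{kn}=\ell_{kn}(Z)=\sum_mZ_{nm}\cos((n-m)\theta_k)$. Thus $16\sigma_k(Z)^2=4|\ell_k(Z)|^2+2t_k(Z^\circ)$. Parseval's identity gives $\av|\ell_k(Z)|^2\le\Lambda\|Z\|_F^2$, and the upper bound follows.

For the lower bound, let $\|Z\|_*=1$. Suppose first that $\|Z\|_F\le1/(8\Lambda)$. The negative part of $Z$ is $\lambda zz^*$, with $|z|=1$ and $0\le\lambda\le1/(8\Lambda)$, so $\tr Z\ge\frac34$. At least half of the frequencies satisfy $|S_k(\mathbf 1,z)|^2\le2\Lambda$. At these frequencies the constant term in \eqref{eq:dec} is at least $\frac12$.

Suppose next that $\|Z\|_F>1/(8\Lambda)$. If $\|Z^\circ\|_F\ge\|Z\|_F/(4\sqrt\Lambda)$, apply \eqref{eq:cos} to $Z^\circ$. Otherwise, at least half of the frequencies satisfy $|\ell_k(Z^\circ)|^2\le\frac18\|Z\|_F^2$. The vector $\ell_k(Z)-\ell_k(Z^\circ)$ is the diagonal of $Z$, whose squared norm is at least $\frac{15}{16}\|Z\|_F^2$. Hence $|\ell_k(Z)|\ge\frac12\|Z\|_F$ at these frequencies.
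\end{proof}

The next lemma passes from a fresh mask to the $L$ given masks, for matrices of any rank.

\begin{lemma}\label{lm:transfer}
Let $\varepsilon\in(0,1)$. In the case {\rm(B)}, assume also that $K\ge\kappa N$ with $\kappa\in(0,1]$. There are $C,c>0$, depending only on $\varepsilon$ (and on $\kappa$ in the case {\rm(B)}), such that under \eqref{eq:L} the following hold with probability at least $1-2\ee^{-cL}$.
\begin{itemize}
\item[(i)] For every Hermitian $Z\in\mathbb F^{N\times N}\setminus\{0\}$ and every unit vector $v\in\mathbb F^N$, all but at most $\varepsilon K$ frequencies satisfy
\[
\E_L|q_k(Z-\beta vv^*)|\ge\E|q_k(Z-\beta vv^*)|-\varepsilon(\|Z\|_*+|\beta|)\quad\text{for all }\beta\in\mathbb R .
\]
\item[(ii)] In the cases {\rm(R)} and {\rm(C)}, $\av|\E_Lq_k(Y)-\frac12\tr Y|\le\varepsilon\tr Y$ for every $Y\succeq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $B=1$ in the cases (R) and (C), and $B=1/\kappa$ in the case (B). We shall choose an integer $r$, then $\delta\in(0,1)$, and then $\varepsilon'\in(0,1)$. By Theorem \ref{thm:lln}, we may assume that $\mathcal W(V)\le\varepsilon'$ for every $V$ with at most $r+2$ columns, all of unit length.

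(i) Normalize $\|Z\|_*=1$. Write $Z=\sum_i\lambda_iz_iz_i^*$, with orthonormal $z_i$ and decreasing $|\lambda_i|$. Let $Z'$ be the sum of the terms with $i\le r$, and let $Z''=Z-Z'$. Then $\|Z''\|_F^2\le1/r$. After division by $1+|\beta|$, we have to consider
\[
q=q_k(\eta,\alpha Z-\beta'vv^*),\qquad|\alpha|+|\beta'|=1 .
\]
Let $U$ be the vector with components $U_0=S_k(\eta,v)$ and $U_i=S_k(\eta,z_i)$, $1\le i\le\min\{r,N\}$. Define
\[
Q(U)=\alpha\sum_{i\ge1}\lambda_i|U_i|^2-\beta'|U_0|^2+\alpha\,\E q_k(Z''),\qquad
\psi(U)=\frac{Q(U)}{|Q(U)|+\delta(1+|U|^2)} .
\]
Then $|\psi|\le1$. Since $|\nabla Q|\le2|U|$, the Lipschitz constant of $\psi$ is at most $3/\delta$. We also have $|Q|-\psi Q\le\delta(1+|U|^2)$ and $\E|q-Q(U)|\le\sigma_k(Z'')$. Consequently,
\begin{equation}\label{eq:t1}
\E[\psi(U)q]\ge\E|q|-2\sigma_k(Z'')-\delta(1+\E|U|^2).
\end{equation}

For a unit vector $z$, write $S_k(\eta,z)=c_k(z)+S_k(\xi,z)$, where $c_k(z)$ is the mean. It vanishes in the cases (R) and (C), and $\av|c_k(z)|^2\le B$ in all cases. Together with Lemma \ref{lm:pop}, this shows that the two error terms in \eqref{eq:t1} have total average at most
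\begin{equation}\label{eq:t2}
2\sqrt{B/r}+\delta\big(1+2B(r+1)\big).
\end{equation}

Let $w_k(z)$ be the distance $\mathsf W$ between the empirical law and the true law of $(U,S_k(\eta,z))$. Then $\av w_k(z)^2\le\varepsilon'^2$. We claim that
\begin{equation}\label{eq:t3}
\big|(\E_L-\E)\big[\psi(U)|S_k(\eta,z)|^2\big]\big|\le\frac C\delta\Big(|c_k(z)|^2w_k(v)+(1+|c_k(z)|)w_k(z)+w_k(z)^2\Big).
\end{equation}
To see this, expand $|c_k(z)+S|^2$, where $S=S_k(\xi,z)$. The term $|c_k(z)|^2\psi(U)$ involves only $U$, whose two laws are at distance at most $w_k(v)$. For the other two terms, take an optimal coupling of the empirical pair $(U,S)$ and the true pair $(U',S')$. Use
\begin{align*}
|\psi(U)S-\psi(U')S'|&\le|S-S'|+3\delta^{-1}|U-U'||S'|,\\
\big|\psi(U)|S|^2-\psi(U')|S'|^2\big|&\le2|S'||S-S'|+|S-S'|^2+3\delta^{-1}|U-U'||S'|^2,
\end{align*}
the Cauchy--Schwarz inequality, and the bound $\E|S'|^4\le C$ from Lemma \ref{lm:subg}. This proves \eqref{eq:t3}.

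Now add \eqref{eq:t3} for $z=v$, with weight $1$, and for all the eigenvectors $z=z_i$, with weights $|\lambda_i|$. We obtain
\begin{equation}\label{eq:t4}
|(\E_L-\E)[\psi(U)q]|\le C\delta^{-1}\big(\Gamma_kw_k(v)+E_k\big),
\end{equation}
with nonnegative numbers satisfying $\av\Gamma_k\le2B$ and $\av E_k\le6\sqrt B\,\varepsilon'$. None of the error terms in \eqref{eq:t1} and \eqref{eq:t4} depends on $\alpha$ or $\beta'$.

Choose $r$ and $\delta$ so that \eqref{eq:t2} is at most $\varepsilon^2/4$. By Markov's inequality, the error in \eqref{eq:t1} is at most $\varepsilon/2$ outside a set of $\varepsilon K/2$ frequencies. Next apply Markov's inequality separately to $\Gamma_k$, $w_k(v)$, and $E_k$. If $\varepsilon'$ is small, the right side of \eqref{eq:t4} is at most $\varepsilon/2$ outside another such set. Since $\E_L|q|\ge\E_L[\psi(U)q]$, this proves (i).

(ii) For a unit vector $z$, the coupling above gives $\av|(\E_L-\E)|S_k(\eta,z)|^2|\le2\varepsilon'+\varepsilon'^2$. Sum this over a spectral decomposition of $Y$.
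\end{proof}

\subsection{Uniqueness and stability}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $N\ge2$ and $1\le K\le N$. Let $L$ satisfy \eqref{eq:L}, and let the masks have the law {\rm(R)} or {\rm(C)}. With probability at least $1-2\ee^{-cL}$, both of the following statements hold.
\begin{itemize}
\item[(i)] For every $v\in\mathbb F^N$ and every $X\succeq0$,
\begin{equation}\label{eq:bilip}
c\|X-vv^*\|_*\le\|\A(X-vv^*)\|_1\le\|X-vv^*\|_* .
\end{equation}
If $y=\A(vv^*)+e$ with $e$ real, every minimizer of \eqref{eq:PL} satisfies $\|X-vv^*\|_*\le C\|e\|_1$.
\item[(ii)] Let $v\in\mathbb F^N$ be any unit vector, let $\Omega$ be any set of at most $cK$ frequencies, and let the real data satisfy
\[
y_{lk}=G_k\big(q_k(\eta^l,vv^*)+e_{lk}\big),\qquad k\notin\Omega,
\]
with arbitrary gains $G_k>0$. For $k\in\Omega$ the data are arbitrary, and we set $e_{lk}=0$. Then every minimizer of \eqref{eq:SC} satisfies
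\[
\|X-vv^*\|_*\le C\|e\|_1 .
\]
If $v^\star\in\mathbb F^N$ is a unit eigenvector for the largest eigenvalue of $X$, then $|v^\star-av|\le C\|e\|_1$ for some $a\in\mathbb F$ with $|a|=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $c_1=c_0/76$, and apply Lemma \ref{lm:transfer} with $\varepsilon=c_1/64$. We take $c\le\varepsilon$. Write $Z=X-vv^*$ and $\zeta=\|Z\|_*$, and assume $\zeta>0$. The matrix $Z$ has at most one negative eigenvalue, so
\begin{equation}\label{eq:nuc}
\zeta\le|\tr Z|+2\|Z\|_F .
\end{equation}
Let $\mathcal K$ be the set of frequencies outside $\Omega$ at which $\sigma_k(Z)\ge\|Z\|_F/6$ and the inequality of Lemma \ref{lm:transfer}(i) holds. In part (i) we take $\Omega=\emptyset$ and use that lemma with $\beta=0$ and any unit vector. In both parts, $\#\mathcal K\ge(\frac18-2\varepsilon)K\ge K/16$.

(i) For $k\in\mathcal K$, Lemma \ref{lm:pop} and \eqref{eq:nuc} give $\zeta\le14(\E q_k(Z)^2)^{1/2}$. By \eqref{eq:hyp},
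\[
\E_L|q_k(Z)|\ge(c_0/14-\varepsilon)\zeta\ge c_1\zeta .
\]
Summing over $\mathcal K$ proves the lower bound in \eqref{eq:bilip}. The upper bound follows from Lemma \ref{lm:transfer}(ii) and the inequality $|q_k(Z)|\le q_k(|Z|)$, where $|Z|=(Z^2)^{1/2}$. Finally, a minimizer of \eqref{eq:PL} satisfies $\|\A(Z)\|_1\le2\|e\|_1$.

(ii) Now $\tr Z=0$ and $\zeta\le2$. Fix $k\in\mathcal K$ and $\beta\in\mathbb R$, and put $\varsigma=(\E q_k(Z-\beta vv^*)^2)^{1/2}$. The mean of $q_k(Z-\beta vv^*)$ is $-\beta/2$, so $|\beta|\le2\varsigma$. Moreover, by \eqref{eq:nuc},
\[
\zeta/12\le\sigma_k(Z)\le\varsigma+|\beta|\sigma_k(vv^*)\le3\varsigma .
\]
Thus $\zeta+|\beta|\le38\varsigma$. By \eqref{eq:hyp} and Lemma \ref{lm:transfer}(i),
\begin{equation}\label{eq:key}
\E_L|q_k(Z-\beta vv^*)|\ge c_1(\zeta+|\beta|),\qquad k\in\mathcal K,\ \beta\in\mathbb R .
\end{equation}

Define
\[
\rho_k(Y)=\min_{g\in\mathbb R}\frac1L\sum_l|q_k(\eta^l,Y)-gy_{lk}|,\qquad \bar e_k=\frac1L\sum_l|e_{lk}| .
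\]
For $k\notin\Omega$ and $\beta=gG_k-1$, we have
\[
q_k(\eta^l,X)-gy_{lk}=q_k(\eta^l,Z-\beta vv^*)-(1+\beta)e_{lk}.
\]
If $k\in\mathcal K$ and $\bar e_k\le c_1$, then \eqref{eq:key} gives $\rho_k(X)\ge c_1\zeta-\bar e_k$. If $\bar e_k>c_1$, then $c_1\zeta-2\bar e_k<0$. In either case $\rho_k(X)\ge c_1\zeta-2\bar e_k$ on $\mathcal K$, and hence
\begin{equation}\label{eq:low}
\frac1K\sum_{k\notin\Omega}\rho_k(X)\ge\frac{c_1}{16}\zeta-2\|e\|_1 .
\end{equation}

On the other hand, $\rho_k(vv^*)\le\bar e_k$ for $k\notin\Omega$. For $k\in\Omega$, the triangle inequality gives $\rho_k(vv^*)-\rho_k(X)\le\E_Lq_k(|Z|)$. Since $\sum_k\rho_k(X)\le\sum_k\rho_k(vv^*)$, Lemma \ref{lm:transfer}(ii) yields
\[
\frac1K\sum_{k\notin\Omega}\rho_k(X)\le\|e\|_1+\Big(\frac{\#\Omega}{2K}+\varepsilon\Big)\zeta\le\|e\|_1+\frac{c_1}{32}\zeta .
\]
Comparison with \eqref{eq:low} gives $\zeta\le96\|e\|_1/c_1$.

The largest eigenvalue $\lambda_1$ of $X$ is at least $v^*Xv\ge1-\zeta$. Therefore $\|v^\star(v^\star)^*-vv^*\|_*\le2(1-\lambda_1)+\zeta\le3\zeta$. The last assertion follows from
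\[
\min_{|a|=1}|v^\star-av|^2=2-2|v^*v^\star|\le2-2|v^*v^\star|^2=\|v^\star(v^\star)^*-vv^*\|_F^2 .\qedhere
\]
\end{proof}

By \eqref{eq:gain}, the exact variances of a nonzero step function have the form in (ii) with $e=0$, its squared norm being absorbed into the gains. Program \eqref{eq:SC} thus recovers it up to a constant factor. This ambiguity cannot be removed when $R$ is unknown, since the factor can be moved from $f$ to $\Phi$ in \eqref{eq:model}.

\subsection{On-off masks}

In some experiments the source can be switched on and off, but not reversed. Given a mask $\eta$ with the law (R), let $\eta^\pm$ be the indicator of $\{n:\eta_n=\pm1\}$. The parallelogram law gives
\begin{equation}\label{eq:par}
q_k(\eta,Z)=2q_k(\eta^+,Z)+2q_k(\eta^-,Z)-q_k(\eta^++\eta^-,Z).
\end{equation}

\begin{theorem}\label{thm:onoff}
Let $\mathbb F=\mathbb R$.
\begin{itemize}
\item[(i)] Replace each mask in Theorem \ref{thm:main} by the three on-off masks in \eqref{eq:par}. On the event of that theorem, the lower bound in \eqref{eq:bilip} and the error bound for \eqref{eq:PL} hold for these $3L$ masks, with absolute constants. Part {\rm(ii)} of that theorem applies after the data are combined as in \eqref{eq:par}.
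\item[(ii)] For each $\kappa\in(0,1]$ there are $C_\kappa,c_\kappa>0$ with the following property. If $K\ge\kappa N$, $L\ge C_\kappa\log N$, and the masks have the law {\rm(B)}, then with probability at least $1-2\ee^{-c_\kappa L}$,
\[
\|\A(X-vv^*)\|_1\ge c\kappa^{3/2}\|X-vv^*\|_*\qquad\text{for all }v\in\mathbb R^N,\ X\succeq0 .
\]
On this event, the minimizers of \eqref{eq:PL} with $y=\A(vv^*)+e$ satisfy $\|X-vv^*\|_*\le C\kappa^{-3/2}\|e\|_1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The combination \eqref{eq:par} increases the normalized norm $\|\cdot\|_1$ by a factor of at most $6$, and it commutes with multiplication by the gains.

(ii) By Lemma \ref{lm:pop}(ii) and \eqref{eq:hyp}, the matrix $Z=X-vv^*$ satisfies $\E|q_k(Z)|\ge c_2\kappa^{3/2}\|Z\|_*$ for at least $K/8$ frequencies, with an absolute $c_2\in(0,1]$. Apply Lemma \ref{lm:transfer}(i) with $\beta=0$ and $\varepsilon=c_2\kappa^{3/2}/16$, and sum over the frequencies that remain, of which there are at least $K/16$. Condition \eqref{eq:L} holds because $\Lambda\le1/\kappa$ and $N\ge2$.
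\end{proof}

\subsection{Optimality and instability}

The next theorem shows that \eqref{eq:L} has the optimal order, and that the stability constant in Theorem \ref{thm:onoff}(ii) has to depend on $\kappa$.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] Consider any $L$ masks with entries of modulus $0$ or $1$. If $\A(vv^*)$ determines every $v\in\mathbb R^N$ up to sign, then $L\ge\max\{N/K,\log_2N\}$.
\item[(ii)] Let $K\le N/32$. There are $v,v'\in\mathbb R^N$, whose unmasked modes vanish at all $K$ frequencies, such that for any number of masks with the law {\rm(B)},
\[
\|vv^*-v'v'^*\|_*\ge\frac78,\qquad\E\|\A(vv^*-v'v'^*)\|_1\le2\sqrt{K/N}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) On a small ball away from the origin, $v\mapsto\A(vv^*)$ is a continuous injection into $\mathbb R^{LK}$. Invariance of domain gives $LK\ge N$. The data of the coordinate vector $\mathbf e_n$ depend only on $(|\eta_n^l|)_l\in\{0,1\}^L$, so $2^L\ge N$.

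(ii) Let $\Pi$ be the real orthogonal projection onto the discrete Fourier modes with $|k|<K$. Put $v=\mathbf e_0-\Pi\mathbf e_0$ and $v'=\mathbf e_1-\Pi\mathbf e_1$. We have $p^2:=|\Pi\mathbf e_n|^2=(2K-1)/N\le\frac1{16}$. Thus $v_0\ge\frac{15}{16}$ and $|v'_0|\le\frac1{16}$, so the first diagonal entry of $vv^*-v'v'^*$ is at least $\frac78$.

Write $\eta=(\mathbf 1+s)/2$, with independent signs $s_n$. Since $S_k(\mathbf 1,v)=0$,
\[
2S_k(\eta,v)=s_0-S_k(s,\Pi\mathbf e_0),\qquad\E|S_k(s,\Pi\mathbf e_0)|^2=p^2 .
\]
Hence $\E|4q_k(vv^*)-1|\le2p+p^2\le\frac94p$. The same bound holds for $v'$. The expected difference of the data is therefore at most $\frac98p\le2\sqrt{K/N}$.
\end{proof}

Measurements with entries $\pm1$ cannot distinguish two coordinate vectors (cf. \cite{KL}). Part (ii) shows that independent on-off masks inherit this defect in the limit $K/N\to0$, because a small smooth correction of the signal cancels the contribution of their mean.

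\section{Reconstruction from sample paths}\label{sec:5}

We return to the stochastic equation, now with a general profile and estimated variances. For each mask $\eta^l$, let $\hat u_{{\rm obs},l,p}$, $1\le p\le P$, be the observations produced by $P$ independent samples of the noise. The samples are independent of the masks, and different masks may share them. The data are
\begin{equation}\label{eq:data}
y_{lk}=\frac{1+\epsilon_{lk}}P\sum_{p=1}^P|\hat u_{{\rm obs},l,p}(\omega_k)|^2+\delta_{lk},\qquad|\epsilon_{lk}|\le\epsilon,
\end{equation}
where the real errors $\epsilon_{lk}$ and $\delta_{lk}$ may depend on the samples. We solve \eqref{eq:SC}, choose a leading unit eigenvector $v^\star$ of a minimizer in a measurable way, and set $f^\star=f_{v^\star}$. In this section, $\E$ is the expectation with the masks held fixed.

\begin{theorem}\label{thm:paths}
Let $K\le N/2$, and let masks with the law {\rm(R)} belong to the event of Theorem \ref{thm:main}. For every model satisfying \eqref{eq:model}, every real $f\in L^2(0,T)\setminus\{0\}$, and every $P\ge1$,
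\[
\E\min_\pm\Big\|f^\star\pm\frac f{\|f\|}\Big\|\le C\Big(\frac{\|f-f_N\|}{\|f\|}+\frac1{\sqrt P}+\epsilon+\delta\Big),
\]
where $C$ is an absolute constant and
\[
\delta=\frac N{T\|f\|^2}\,\frac1{LK}\sum_{l,k}\frac{\E|\delta_{lk}|}{R(\omega_k)} .
\]
\end{theorem}

\begin{proof}
Multiplying the data by a positive constant does not change the matrices that minimize \eqref{eq:SC}. We may thus assume $\|f\|=1$. Put $d=\|f-f_N\|\le1$, and choose a unit vector $v$ with $\|f_v-f_N\|=1-\|f_N\|\le d$. Let $m_l$ be the step function of $\eta^l$. By Lemma \ref{lm:disc} and the upper bound in \eqref{eq:bilip},
\[
\widehat{m_lf}(\omega_k)=h^{1/2}\gamma_kz_{lk},\qquad\frac1{LK}\sum_{l,k}|z_{lk}-S_k(\eta^l,v)|^2\le Cd^2 .
\]
Since $\|\A(vv^*)\|_1\le1$, the Cauchy--Schwarz inequality gives
\[
\frac1{LK}\sum_{l,k}|z_{lk}|^2\le C,\qquad\frac1{LK}\sum_{l,k}\big||z_{lk}|^2-q_k(\eta^l,vv^*)\big|\le Cd .
\]
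Let $\Theta_{lk}$ be the average of $|\Phi(\omega_k)|^2/R(\omega_k)$ over the $P$ samples used with the $l$th mask. Since $\Phi(\omega_k)$ is a centered Gaussian vector, $\E\Theta_{lk}=1$ and $\E|\Theta_{lk}-1|\le\sqrt{2/P}$. With the gains \eqref{eq:gain}, the data \eqref{eq:data} have the form in Theorem \ref{thm:main}(ii), where
\[
e_{lk}=\big(|z_{lk}|^2-q_k(\eta^l,vv^*)\big)+|z_{lk}|^2\big((1+\epsilon_{lk})\Theta_{lk}-1\big)+\frac{\delta_{lk}}{G_k}.
\]
Hence $\E\|e\|_1\le C(d+P^{-1/2}+\epsilon+\delta)$. The result follows from that theorem and the bound $\|f-f_v\|\le2d$.
\end{proof}

The theorem indicates how to choose the parameters that were tuned numerically in \cite{FYLW}. With the cut-off frequency $W=2\pi K/T$, a resolution of $N$ cells is reached with a number of masks of order $N/(WT)+\log N$. The number of paths per mask depends only on the desired accuracy. The approximation error is $O(N^{-1})$ for $f\in H^1(0,T)$ and $O(N^{-1/2})$ for $f$ of bounded variation. Relative errors in the variances are amplified only by an absolute constant. Absolute errors still carry the factor $N/R(\omega_k)$, but only at the retained frequencies.

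The estimate also holds for the on-off triples of Theorem \ref{thm:onoff}(i), with $\epsilon_{lk}$ and $\delta_{lk}$ denoting the errors of the combined data, provided that the three masks of a triple share their noise samples. In that case \eqref{eq:par} holds exactly for the sample variances.

\section{Conclusion}\label{sec:6}

For masks with values $0,\pm1$, and for suitable triples of on-off masks, we have determined up to an absolute constant how many masks are needed to recover all real profiles with $N$ cells from the variances of $K$ low frequencies. The answer is $N/K+\log N$. At this rate, one convex program recovers every such profile stably, up to a constant factor, without knowledge of the transfer function. It therefore applies to the stochastic multi-term equation with unknown orders and Hurst index, and to the higher-dimensional models of Section \ref{sec:3}.

The constants given by the proof are large, and we have not estimated them or tested the program numerically. We have not determined whether independent on-off masks give exact recovery at the optimal rate when $K/N\to0$; Theorem \ref{thm:lower} rules out only a uniform stability constant. It is also open whether \eqref{eq:L} suffices, with complex masks, for an arbitrary set of $K$ frequencies, where the block structure of Lemma \ref{lm:blocks} is not available.

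\end{document}
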